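# A Short Proof of Strong Convergence of the Wang–Cho–Qin Method for Equilibrium and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cho, and Qin gave an iteration for a strongly monotone Lipschitzian variational inequality in a Hilbert space. Its constraint set, assumed nonempty, consists of the common solutions of finitely many equilibrium problems satisfying the standard conditions and of countably many nonexpansive fixed point problems. We prove their strong convergence theorem from one inequality and one weak compactness argument. No preliminary bound on the iterates, asymptotic regularity, or lemma on real sequences is needed. The proof also dispenses with their bounded variation conditions and their upper bound on the parameter $\mu$.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The equilibrium problem for a bifunction $\Phi:C\times C\to\mathbb R$ asks for a point of
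$$\mathrm{EP}(\Phi)=\{x\in C:\Phi(x,y)\ge0\ \text{ for all }y\in C\}.$$
The standard conditions on $\Phi$ are that, for all $x,y,z\in C$,

- (A1) $\Phi(x,x)=0$;
- (A2) $\Phi(x,y)+\Phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;
- (A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

Under these conditions, for each $r>0$ and $x\in H$, exactly one $z\in C$ satisfies
$$\Phi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C\tag{1.1}$$
(see Section 2). The mapping $x\mapsto z$ is the *resolvent* of $\Phi$ with parameter $r$.

S. Takahashi and W. Takahashi [2] used resolvents to approximate an equilibrium point that is also fixed by a nonexpansive mapping. In 2010, Wang, Cho, and Qin [1] treated families of such problems by a variant of Yamada's hybrid steepest descent method [3]. Their setting is as follows.

- (S1) The mappings $T_1,T_2,\ldots:H\to H$ are nonexpansive. For $1\le j\le m$, the bifunction $\Phi_j$ satisfies (A1)–(A4), and $J_j$ is its resolvent with parameter $r_j>0$. Moreover,
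$$\Omega:=\bigcap_{i=1}^\infty\mathrm{Fix}(T_i)\cap\bigcap_{j=1}^m\mathrm{EP}(\Phi_j)\ne\emptyset.$$
- (S2) For some $\kappa,\eta>0$, the mapping $F:H\to H$ satisfies
$$\|Fx-Fy\|\le\kappa\|x-y\|,\qquad\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\quad\forall x,y\in H.$$
- (S3) The weights satisfy $1=\alpha_0>\alpha_1>\alpha_2>\cdots>0$, $\;0<a\le\sigma_n\le b<1$, $\;\gamma_j>0$, and $\sum_{j=1}^m\gamma_j=1$.

Given $x_1\in H$ and positive numbers $\mu,\lambda_1,\lambda_2,\ldots$, their iteration is
$$\begin{aligned}
z_n&=\sum_{j=1}^m\gamma_jJ_jx_n,\\
x_{n+1}&=\alpha_nx_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)\sigma_nT_ix_n+(1-\alpha_n)(1-\sigma_n)(z_n-\mu\lambda_nFz_n).
\end{aligned}\tag{1.2}$$
It is designed for the variational inequality $\mathrm{VI}(F,\Omega)$: find $p\in\Omega$ with
$$\langle Fp,q-p\rangle\ge0,\quad\forall q\in\Omega.\tag{1.3}$$

**Theorem 1.1** (see [1, Theorem 3.5]). *Assume (S1)–(S3). Let $0<\mu<2\eta/\kappa^2$ and $\{\lambda_n\}\subset(0,1)$, and suppose that*
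$$\lambda_n\to0,\qquad\sum_{n=1}^\infty\lambda_n=\infty,\tag{1.4}$$
$$\sum_{n=1}^\infty|\lambda_{n+1}-\lambda_n|<\infty,\qquad\sum_{n=1}^\infty|\sigma_{n+1}-\sigma_n|<\infty.\tag{1.5}$$
*Then the sequence $\{x_n\}$ in (1.2) converges strongly to the unique solution of $\mathrm{VI}(F,\Omega)$.*

The statement in [1] also lists $\sum|\gamma_n-\gamma_{n+1}|<\infty$. This plays no role, since there are only $m$ fixed weights $\gamma_j$.

The proof in [1] has four preparatory lemmas. They bound the iterates, show that $x_{n+1}-x_n\to0$, and show that each of the two kinds of residual tends to zero. A recursion lemma of the type in Xu [4] then gives convergence.

Shorter arguments are known for iterations of this kind. The shortest that we know first bound the iterates and then combine Xu's lemma with Maingé's subsequence lemma [5], either through two cases or in the packaged forms of Saejung and Yotkaew [6] and He and Yang [7]. A variant, which we recall from work of Y. Yao and coauthors on split feasibility, keeps the boundedness step and Xu's lemma but puts the residual, divided by the step size, into the error term. Aoyama and Kimura [8] instead reduce hybrid steepest descent to a convergence theorem for Halpern's iteration. It is also known that (1.4) is a sufficient step size condition for related methods under suitable assumptions on the operators; see [9–11] and [12, Theorem 2.17].

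In this paper we prove Theorem 1.1 directly, for every $\mu>0$ and without (1.5). Fix a ball about the solution. We show that every sufficiently late step either lands in the ball or lowers the squared distance to the solution by at least a fixed multiple of $\lambda_n$. Such an alternative is familiar from the subgradient method [13], and a related level-crossing argument appears in [14, Lemma 3.1]. The idea of examining only the steps that make little progress also underlies [5–7].

The simplification offered here is that the failure of this one alternative supplies boundedness, vanishing residuals, and the final contradiction, all from the same inequality. Section 4 applies the result to two convex objectives with a common minimizer.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence, and $P_D$ for the metric projection onto a nonempty closed convex set $D$. If $v=\sum_kc_kv_k$ is a finite convex combination and $p\in H$, then
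$$\|v-p\|^2=\sum_kc_k\|v_k-p\|^2-\sum_kc_k\|v_k-v\|^2.\tag{2.1}$$
To see this, expand $\|(v_k-v)+(v-p)\|^2$ and use $\sum_kc_k(v_k-v)=0$.

Apart from textbook facts, we quote one result, which is needed only for (1.2) to be defined: *under (A1)–(A4), inequality (1.1) has a solution $z\in C$ for every $r>0$ and $x\in H$* [15, 16]. The next three lemmas are classical and do not concern the iteration. We include their proofs for completeness.

**Lemma 2.1** (see [16]). *Under (A1)–(A4), the resolvent $J$ of $\Phi$ is single-valued and nonexpansive, $\mathrm{Fix}(J)=\mathrm{EP}(\Phi)$, and*
$$\|Jx-p\|^2\le\|x-p\|^2-\|Jx-x\|^2,\quad\forall x\in H,\ p\in\mathrm{EP}(\Phi).\tag{2.2}$$

*Proof.* Let $z,z'$ solve (1.1) for $x,x'$, respectively. Test each inequality at the other solution and add. By (A2), $\langle z-z',(x-z)-(x'-z')\rangle\ge0$, so
$$\|z-z'\|^2+\|(x-z)-(x'-z')\|^2\le\|x-x'\|^2.$$
Thus $J$ is single-valued and nonexpansive. The point $z=x$ solves (1.1) exactly when $x\in\mathrm{EP}(\Phi)$. Taking $x'=z'=p$ gives (2.2). □

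**Lemma 2.2** (see [17]). *If $S:H\to H$ is nonexpansive, $y_n\rightharpoonup q$, and $e_n:=\|y_n-Sy_n\|\to0$, then $Sq=q$.*

*Proof.* Squaring $\|(y_n-q)+(q-Sq)\|\le e_n+\|y_n-q\|$ gives
$$\|q-Sq\|^2+2\langle y_n-q,q-Sq\rangle\le e_n^2+2e_n\|y_n-q\|.$$
Since $\{y_n\}$ is bounded, the claim follows on letting $n\to\infty$. □

The existence part of the last lemma is taken as a hypothesis in [1].

**Lemma 2.3.** *Under (S1) and (S2), $\mathrm{VI}(F,\Omega)$ has exactly one solution.*

*Proof.* Fixed point sets of nonexpansive mappings on $H$ are closed and convex, and hence so is $\Omega$. The solutions of (1.3) are the fixed points of $P_\Omega G$, where $G=I-(\eta/\kappa^2)F$. By (S2), $\|Gx-Gy\|^2\le(1-\eta^2/\kappa^2)\|x-y\|^2$, so Banach's contraction principle applies. □

## 3. Main Results

Assume (S1)–(S3), and put
$$t_n=\mu\lambda_n,\qquad u_n=z_n-t_nFz_n,\qquad w_{ni}=(\alpha_{i-1}-\alpha_i)\sigma_n,\qquad\beta_n=(1-\alpha_n)(1-\sigma_n).$$
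Since $\sum_{i=1}^nw_{ni}=(1-\alpha_n)\sigma_n$, the step (1.2) is the convex combination
$$x_{n+1}=\alpha_nx_n+\sum_{i=1}^nw_{ni}T_ix_n+\beta_nu_n.\tag{3.1}$$
The weights $w_{ni}$ and $\beta_n$ have lower bounds independent of $n$:
$$w_{ni}\ge a(\alpha_{i-1}-\alpha_i)>0,\qquad\beta_n\ge(1-\alpha_1)(1-b)>0.\tag{3.2}$$

We need a single estimate for the iteration.

**Lemma 3.1.** *For $p\in\Omega$, set*
$$s_n=\|x_n-p\|^2,\qquad g_n=2\langle Fz_n,z_n-p\rangle-t_n\|Fz_n\|^2,$$
$$R_n=\beta_n\sum_{j=1}^m\gamma_j\|J_jx_n-x_n\|^2+\beta_n\|u_n-x_{n+1}\|^2+\sum_{i=1}^nw_{ni}\|T_ix_n-x_{n+1}\|^2.$$
*Then*
$$s_{n+1}\le s_n-R_n-\beta_nt_ng_n,\quad\forall n\ge1.\tag{3.3}$$

*Proof.* Apply (2.1) to (3.1) and use $\|T_ix_n-p\|^2\le s_n$ to obtain
$$s_{n+1}\le(1-\beta_n)s_n+\beta_n\|u_n-p\|^2-\beta_n\|u_n-x_{n+1}\|^2-\sum_{i=1}^nw_{ni}\|T_ix_n-x_{n+1}\|^2.$$
Expanding the square, and then using (2.1) and (2.2) for $z_n$, we have
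$$\|u_n-p\|^2=\|z_n-p\|^2-t_ng_n\le s_n-\sum_{j=1}^m\gamma_j\|J_jx_n-x_n\|^2-t_ng_n.$$
Substitution gives (3.3). □

The following theorem contains Theorem 1.1.

**Theorem 3.2.** *Assume (S1)–(S3). Let $\mu>0$, and let $\lambda_n>0$ satisfy $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$. Then, for every $x_1\in H$, the sequence $\{x_n\}$ in (1.2) converges strongly to the unique solution $p$ of $\mathrm{VI}(F,\Omega)$.*

*Proof.* Use Lemma 3.1 with this $p$, and fix $\varepsilon>0$. We claim that there is $K$ such that
$$s_{n+1}\le\max\{\varepsilon,\ s_n-\eta\varepsilon\beta_nt_n\},\quad\forall n\ge K.\tag{3.4}$$
The claim proves the theorem. Indeed, induction gives
$$s_{n+1}\le\max\Big\{\varepsilon,\ s_K-\eta\varepsilon\sum_{k=K}^n\beta_kt_k\Big\},$$
and $\sum_k\beta_kt_k=\infty$ by (3.2), so $s_n\le\varepsilon$ for all large $n$.

Suppose that the inequality in (3.4) fails on an infinite set $N$ of indices. From now on, $n$ runs through $N$ only. The failure and (3.3) give
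$$s_{n+1}>\varepsilon,\qquad0\le R_n<\beta_nt_n(\eta\varepsilon-g_n).\tag{3.5}$$
Write $d_n=\|z_n-p\|$. By (3.5) and (S2),
$$\eta\varepsilon>g_n\ge2\eta d_n^2+2\langle Fp,z_n-p\rangle-t_n(\|Fp\|+\kappa d_n)^2.\tag{3.6}$$
Since $t_n\to0$, the right side is at least $\eta d_n^2-2\|Fp\|d_n-1$ for large $n$. Hence $d_n$ and $g_n$ are bounded on $N$. It follows that $u_n-z_n=-t_nFz_n\to0$ and, by (3.5), that $R_n\to0$.

By (3.2) and the definition of $R_n$, for each fixed $j$ and $i$,
$$J_jx_n-x_n\to0,\qquad u_n-x_{n+1}\to0,\qquad T_ix_n-x_{n+1}\to0.$$
The first limit gives $z_n-x_n\to0$, the second gives $x_{n+1}-z_n\to0$, and the third then gives $T_ix_n-x_n\to0$.

Passing to an infinite subset of $N$, we may assume that $z_n\rightharpoonup q$. Then $x_n\rightharpoonup q$, so $q\in\Omega$ by Lemmas 2.1 and 2.2. Thus (1.3) yields
$$\langle Fp,z_n-p\rangle\to\langle Fp,q-p\rangle\ge0.$$
Also $\liminf d_n^2\ge\varepsilon$, because $s_{n+1}>\varepsilon$ and $x_{n+1}-z_n\to0$. Taking the lower limit in (3.6) gives $\eta\varepsilon\ge2\eta\varepsilon$, a contradiction. □

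The two corollaries in [1] follow under the same weaker conditions.

**Corollary 3.3.** *Let $\Phi_1,\ldots,\Phi_m$ satisfy (A1)–(A4), with resolvents $J_1,\ldots,J_m$, and suppose that $E=\bigcap_j\mathrm{EP}(\Phi_j)\ne\emptyset$. Assume (S3) and (1.4), with $\mu,\lambda_n>0$. Then, for every $x_1\in H$, the sequence*
$$x_{n+1}=(1-\beta_n)x_n+\beta_n(1-\mu\lambda_n)\sum_{j=1}^m\gamma_jJ_jx_n\tag{3.7}$$
*converges strongly to the point of least norm in $E$.*

*Proof.* Apply Theorem 3.2 with $F$ and every $T_i$ equal to the identity. Then (1.3) says that $p=P_E0$. □

**Corollary 3.4.** *Let $T_1,T_2,\ldots:H\to H$ be nonexpansive, with $D=C\cap\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Assume (S2), (S3), and (1.4), with $\mu,\lambda_n>0$. Then the sequence (1.2), with $z_n=P_Cx_n$, converges strongly to the solution of $\mathrm{VI}(F,D)$.*

*Proof.* Take $m=1$ and $\Phi_1=0$ in Theorem 3.2, so that $J_1=P_C$ and $\mathrm{EP}(\Phi_1)=C$. □

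*Remark 3.5.* (1) The proof never compares two successive steps of (1.2). This is why (1.5) and the long computation in [1, Lemma 3.2] disappear.

(2) Boundedness is needed only on $N$, where it is read off from (3.6). The usual inductive bound on the whole sequence is therefore unnecessary. So are the contraction estimate for $I-\mu\lambda_nF$ behind that bound and the restriction $\mu<2\eta/\kappa^2$.

(3) In comparison with the approach of [4–7], there is also no division into monotone and nonmonotone cases, no construction of an auxiliary index sequence, and no recursion $s_{n+1}\le(1-a_n)s_n+a_nb_n$ to derive and solve. The one-line induction after (3.4) is the only recursive argument.

## 4. Application

As in [1, Section 4], consider the simultaneous minimization of two convex lower semicontinuous functions $h_1,h_2:C\to\mathbb R$. We assume that they have a common minimizer, that is,
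$$A:=\operatorname*{argmin}_Ch_1\cap\operatorname*{argmin}_Ch_2\ne\emptyset.$$
Put $\Phi_j(x,y)=h_j(y)-h_j(x)$. Conditions (A1), (A2), and (A4) are immediate, and (A3) follows from lower semicontinuity. Also $\mathrm{EP}(\Phi_1)\cap\mathrm{EP}(\Phi_2)=A$. Inequality (1.1) is the optimality condition for
$$J_jx=\operatorname*{argmin}_{y\in C}\Big\{h_j(y)+\frac1{2r_j}\|y-x\|^2\Big\}.$$
Hence, with these two mappings and parameters as in Corollary 3.3, the sequence (3.7) converges strongly to the common minimizer of least norm.

## References

[1] S. Wang, Y. J. Cho, and X. Qin, "A new iterative method for solving equilibrium problems and fixed point problems for infinite family of nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2010, Article ID 165098, 2010.

[2] S. Takahashi and W. Takahashi, "Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 331, pp. 506–515, 2007.

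[3] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, 2001.

[4] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[5] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[6] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

[7] S. He and C. Yang, "Solving the variational inequality problem defined on intersection of finite level sets," *Abstract and Applied Analysis*, vol. 2013, Article ID 942315, 2013.

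[8] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881, 2011.

[9] I. Yamada and N. Ogura, "Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings," *Numerical Functional Analysis and Optimization*, vol. 25, pp. 619–655, 2004.

[10] S. A. Hirstoaga, "Iterative selection methods for common fixed point problems," *Journal of Mathematical Analysis and Applications*, vol. 324, pp. 1020–1035, 2006.

[11] K. Aoyama and F. Kohsaka, "Viscosity approximation process for a sequence of quasinonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2014, article 17, 2014.

[12] A. Gibali, S. Reich, and R. Zalas, "Outer approximation methods for solving variational inequalities in Hilbert space," *Optimization*, vol. 66, pp. 417–437, 2017; arXiv:1702.00812.

[13] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

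[14] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[15] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[16] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[17] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.
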